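\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\mathsf{val}}

\title{Minimal time control via mollified reachable sets:\\ a short convergence proof for the semi-infinite hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimal time problem, over a finite horizon, for a continuous control system with convex velocity sets and compact control, state and target sets. For Lipschitz dynamics, Oustry and Tacchi proved that the minimal time is the limit of the values of a hierarchy of linear semi-infinite programs, posed over polynomial subsolutions of the Hamilton-Jacobi-Bellman (HJB) equation. Their proof rests on Vinter's duality theorem. We give a short direct proof of both the convergence and the underlying duality. For any nonnegative $\tau$ below the minimal time, the function $\tau b(t,x)-t$ is a smooth subsolution with objective value $\tau$, where $b$ is the mollified indicator function of a slightly enlarged reachable set. The proof needs no occupation measures, convex duality, nonsmooth analysis or auxiliary value function. Beyond calculus, it uses the Arzel\`a-Ascoli theorem, Weierstrass approximation and Filippov's selection lemma.
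\end{abstract}

\section{Introduction}

\subsection{Motivation and related works}
This paper concerns lower bounds on the time that a state-constrained system needs to reach a target. Each subsolution of the HJB equation gives such a bound. Oustry and Tacchi \cite{OT} optimize it over the polynomials of degree at most $d$. The theorem on which their method is founded \cite[Th.~3.2]{OT} states that the resulting values tend to the minimal time as $d\to\infty$. They obtain a near-optimal $C^1$ subsolution from Vinter's theorem \cite[Th.~2.1]{V93}, mollify it, estimate the resulting constraint violation, and approximate it by a polynomial. The difficulty lies in the first step, the existence of any near-optimal differentiable subsolution.

We know of two routes to this existence result. The first, due to Lewis and Vinter \cite{LV,V93}, embeds the control problem in a linear program over measures. One proves that this program has no duality gap (see also \cite{LHPT}), and that its feasible measures do no better than trajectories. The latter fact can now be derived from the superposition principle \cite{B}, as in \cite[Lemma~1]{AKR}. The second route uses generalized solutions of the HJB equation. Ra\"issi and Serhani \cite{RS} work with viscosity subsolutions and mollification, and Clarke and Nour \cite{CN} recover smooth duality from nonsmooth Hamilton-Jacobi theory.

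Our construction is closer to the literature on safety and stability. Smooth functions that certify unreachability go back at least to \cite{V80}, and are now called barrier certificates \cite{PR}. Ratschan \cite{R}, and Maghenem and Ghanbarpour \cite{MG}, build them from the reachable set of a perturbed system, by smoothing the time needed to hit its boundary. Enlarging the dynamics to leave room for a convolution is a known device: it appears in converse Lyapunov theory \cite{CLS,TP}, in Krylov's shaking of the coefficients \cite{K}, and for cone fields in \cite{BS}. We borrow both the perturbed reachable set and this device. Our passage to the limit in Lemma~\ref{lem:sep} is the classical compactness argument of Filippov \cite{F}.

\subsection{Contribution}
The contribution is a simpler proof of \cite[Th.~3.2]{OT}, based on two observations.
\begin{itemize}
\item Define a reachable set by Euler steps whose velocity may be taken at a nearby point. Then its \emph{indicator function} can be mollified directly. The result $b$ is nondecreasing along every admissible velocity, with no error term to estimate.
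\item If this set stays away from the target until time $\tau$, then $\tau b(t,x)-t$ is an HJB subsolution with objective value $\tau$. Hence the value function never has to be approximated.
\end{itemize}
We keep the compactness and convexity hypotheses of \cite{OT}, and need neither its Lipschitz hypothesis nor its feasibility hypothesis. The duality theorems \cite[Ths.~2.3, 2.5, 2.6]{OT} follow from the same argument. The cutting-plane algorithm and the feedback controller of \cite{OT} are not considered here.

\subsection{Mathematical notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(y,r)$ for an open ball, $\dist(y,A)$ for the distance to a set $A$, and $\mathbf 1_A$ for the indicator function of $A$. The polynomials of degree at most $d$ in $(t,x)\in\R\times\R^n$ form the space $\R_d[t,x]$. For each $\eps>0$, we fix a nonnegative function $\omega_\eps\in C^\infty(\R^{n+1})$ with integral $1$ that vanishes outside $B(0,\eps)$.

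\section{Problem statement and Linear Programming formulations}

\subsection{The minimal time control problem}
Let $T>0$, let $U\subset\R^m$ and $K\subset X\subset\R^n$ be nonempty compact sets, and let $x_0\in X$. We put $Y=[0,T]\times X$ and $y_0=(0,x_0)$, and we take a continuous map $f\colon Y\times U\to\R^n$.

An \emph{admissible trajectory} with final time $t_1\in[0,T]$ consists of an absolutely continuous curve $x\colon[0,t_1]\to X$ and a measurable control $u\colon[0,t_1]\to U$ such that
\begin{equation}
\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(0)=x_0,\qquad x(t_1)\in K.
\end{equation}
The minimal time $\tau^*$, written $V^*(0,x_0)$ in \cite{OT}, is the infimum of these final times. It equals $+\infty$ if there is no admissible trajectory.

\begin{assumption}\label{as:convex}
The velocity set $f(y,U)$ is convex at every $y\in Y$.
\end{assumption}

We treat time as a state variable, and set
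\[
g(y,u)=(1,f(y,u))\in\R^{n+1},\qquad M=\max_{Y\times U}\|g\|\geq1 .
\]

\subsection{Subsolutions and the hierarchy of semi-infinite programs}
A \emph{subsolution} is a function $V\in C^1(\R^{n+1})$ such that
\begin{align}
1+\nabla V(y)^\top g(y,u)&\geq0 &&\forall (y,u)\in Y\times U,\label{eq:sub1}\\
V(y)&\leq0 &&\forall y\in[0,T]\times K,\label{eq:sub2}
\end{align}
where the gradient is taken in $y=(t,x)$. The program of order $d$ in the hierarchy of \cite{OT} is
\begin{equation}
\sup\,\{V(y_0)\colon V\in\R_d[t,x]\text{ is a subsolution}\}.\tag{$R_d$}
\end{equation}
We denote its value by $\val(R_d)$. The standard verification argument bounds it from above.

\begin{lemma}\label{lem:weak}
Every subsolution $V$ satisfies $V(y_0)\leq\tau^*$.
\end{lemma}
\begin{proof}
Integrating \eqref{eq:sub1} along an admissible trajectory and using \eqref{eq:sub2}, we get $V(y_0)\leq t_1+V(t_1,x(t_1))\leq t_1$.
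\end{proof}

\section{Mollified reachable sets to construct near-optimal subsolutions}

\subsection{An enlarged reachable set}
For $\eps>0$, an \emph{$\eps$-step} from a point $z\in\R^{n+1}$ is a move
\begin{equation}\label{eq:step}
z\ \longrightarrow\ z+h\,g(y,u),\qquad\text{with } (y,u)\in Y\times U,\quad\|z-y\|<\eps,\quad 0<h\leq\eps .
\end{equation}
The state constraint enters through the condition $y\in Y$; the point $z$ may lie outside $Y$. Let $A_\eps$ be the set of points reached from $B(y_0,\eps)$ in finitely many $\eps$-steps, possibly none.

The set $A_\eps$ is open, hence measurable. Indeed, if we translate a chain of steps by a small vector and keep the data $(y,u,h)$ of each step, the finitely many strict inequalities involved still hold. We can therefore define
\begin{equation}\label{eq:b}
b_\eps(y)=\int_{B(0,\eps)}\mathbf 1_{A_\eps}(y+e)\,\omega_\eps(e)\,de=\int_{A_\eps}\omega_\eps(z-y)\,dz .
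\end{equation}
This is a $C^\infty$ function on $\R^{n+1}$ with values in $[0,1]$.

\begin{lemma}\label{lem:b}
For every $\eps>0$, we have $b_\eps(y_0)=1$ and
\[
\nabla b_\eps(y)^\top g(y,u)\geq0\qquad\forall(y,u)\in Y\times U.
\]
\end{lemma}
\begin{proof}
The equality holds because $B(y_0,\eps)\subset A_\eps$. Let $(y,u)\in Y\times U$, $0<h\leq\eps$ and $\|e\|<\eps$. If $y+e\in A_\eps$, one more step shows that $y+e+hg(y,u)\in A_\eps$. Integrating against $\omega_\eps(e)$ gives $b_\eps(y+hg(y,u))-b_\eps(y)\geq0$. We divide by $h$ and let $h\to0$.
\end{proof}

The next lemma is the only step that uses convexity.

\begin{lemma}\label{lem:sep}
Under Assumption~\ref{as:convex}, if $0\leq\tau<\tau^*$, there exists $\eps>0$ such that $b_\eps$ vanishes on the set $C_\tau=\{(t,x)\in[0,T]\times K\colon t\leq\tau\}$.
\end{lemma}
\begin{proof}
Suppose not. By \eqref{eq:b}, for every integer $k\geq1$, some chain of $\frac1k$-steps starts within $\frac1k$ of $y_0$ and ends within $\frac1k$ of $C_\tau$. We run through each step \eqref{eq:step} at velocity $g(y,u)$ for a duration $h$. This gives an $M$-Lipschitz polygonal curve $\gamma_k\colon[0,s_k]\to\R^{n+1}$. For all but finitely many $s\in[0,s_k]$,
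\begin{equation}\label{eq:poly}
\dot\gamma_k(s)\in g(y,U)\quad\text{for some }y\in Y\text{ with }\|y-\gamma_k(s)\|\leq\tfrac{1+M}{k}.
\end{equation}
The first coordinate of $\gamma_k$ increases at unit speed, so $s_k\leq\tau+\frac2k$. We extend $\gamma_k$ to $[0,\tau+2]$ by keeping it constant after $s_k$. By the Arzel\`a-Ascoli theorem, along a subsequence, $s_k\to t_1\leq\tau$ and $\gamma_k$ converges uniformly to a Lipschitz curve $\gamma$. As $C_\tau$ and $Y$ are closed, we have $\gamma(0)=y_0$, $\gamma(t_1)\in C_\tau$, and $\gamma(t)=(t,x(t))\in Y$ on $[0,t_1]$, for a Lipschitz curve $x$.

Let $t\in(0,t_1)$ be a point where $\gamma$ is differentiable, and let $\eta>0$. The set
\[
D=\{v\in\R^{n+1}\colon\dist(v,g(\gamma(t),U))\leq\eta\}
\]
is closed, and it is convex by Assumption~\ref{as:convex}. By uniform continuity of $g$, there is $r>0$ such that $g(y,U)\subset D$ for all $y\in Y\cap B(\gamma(t),r)$. Fix $0<\delta<\min\{t_1-t,\,r/M\}$. For large $k$, \eqref{eq:poly} shows that $\dot\gamma_k\in D$ a.e.\ on $[t,t+\delta]$. Its average $(\gamma_k(t+\delta)-\gamma_k(t))/\delta$ then lies in $D$ as well. Letting $k\to\infty$, then $\delta\to0$, then $\eta\to0$, we obtain $\dot\gamma(t)\in g(\gamma(t),U)$.

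Thus $\dot x(t)\in f(t,x(t),U)$ a.e.\ on $[0,t_1]$, and Filippov's selection lemma (Lemma~\ref{lem:fil}) supplies a measurable control for $x$. This is an admissible trajectory with final time $t_1\leq\tau<\tau^*$, a contradiction.
\end{proof}

\subsection{Convergence of the hierarchy}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:convex}, $\displaystyle\lim_{d\to\infty}\val(R_d)=\tau^*$ in $[0,+\infty]$.
\end{theorem}
\begin{proof}
The sequence $\val(R_d)$ is nondecreasing. It lies in $[0,\tau^*]$, by Lemma~\ref{lem:weak} and because $0$ is a subsolution. It is therefore enough to show that its limit is at least $\tau$ whenever $0\leq\tau<\tau^*$. Take $\eps$ from Lemma~\ref{lem:sep}, and define
\begin{equation}\label{eq:V}
V(t,x)=\tau\,b_\eps(t,x)-t .
\end{equation}
By Lemma~\ref{lem:b}, $V(y_0)=\tau$ and $1+\nabla V^\top g=\tau\,\nabla b_\eps^\top g\geq0$ on $Y\times U$. At a point $(t,x)\in[0,T]\times K$, we have $V(t,x)=-t\leq0$ if $t\leq\tau$, and $V(t,x)\leq\tau-t<0$ otherwise. So $V$ is a smooth subsolution.

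Let $\eta>0$. The Weierstrass theorem (Lemma~\ref{lem:wei}) gives a polynomial $P$ with $|P-V|\leq\eta$ and $\|\nabla P-\nabla V\|\leq\eta/M$ on $Y$. Then $\nabla P^\top g\geq-(1+\eta)$ on $Y\times U$, and $P\leq\eta$ on $[0,T]\times K$. Hence the polynomial $(P-\eta)/(1+\eta)$ is a subsolution, and
\[
\lim_{d\to\infty}\val(R_d)\geq\frac{\tau-2\eta}{1+\eta}.
\]
Letting $\eta\to0$ ends the proof.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:weak} and Theorem~\ref{th:main}, the supremum of $V(y_0)$ equals $\tau^*$ whether it is taken over polynomial, $C^\infty$ or $C^1$ subsolutions. These are Theorems 2.6, 2.5 and 2.3 of \cite{OT}. The last one is the case of Vinter's duality that is quoted there.
\end{remark}

\section{Illustrative example}
Take $\dot x=u$ with $U=[-1,1]$, $X=[0,1]$, $K=\{1\}$, $x_0=0$ and $T=2$, so that $\tau^*=1$. The quantity $x-t$ is less than $\sqrt2\,\eps$ on $B(y_0,\eps)$, and no step increases it. Hence $b_\eps$ vanishes wherever $x-t\geq2\sqrt2\,\eps$, and Lemma~\ref{lem:sep} holds with $\eps=(1-\tau)/(2\sqrt2)$.

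For every $\tau\in[\frac12,1)$, the function \eqref{eq:V} then vanishes at $(0,\frac12)$, although the minimal time from that point is $\frac12$. As $\tau\to1$, these subsolutions become optimal at $y_0$ without converging to the value function.

\section{Discussion}
The route through measures needs an infinite dimensional duality theorem and a theorem that recovers trajectories from measures. Neither occurs above. A route through value functions has to prove that an auxiliary problem approximates the original one, that its value function has some regularity, that this function satisfies a generalized HJB inequality, and that the inequality survives smoothing. Only the first of these tasks has a counterpart here, namely Lemma~\ref{lem:sep}. The other three are replaced by Lemma~\ref{lem:b}, which says that a chain of steps can be extended by one more step. Since \eqref{eq:V} is smooth from the outset, the mollification estimates of \cite[Th.~2.5]{OT} disappear too.

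The proof gives no rate in $d$, because $\eps$ comes from a compactness argument. Also, as the example shows, the functions \eqref{eq:V} serve only to certify lower bounds. They do not provide the approximation of the gradient of the value function that the feedback guarantees of \cite[Sect.~4]{OT} require.

\appendix
\section{Classical lemmata}
We record two textbook facts in the form used above. The first, from \cite{F} (see also \cite[Th.~8.2.10]{AF}), only serves to pass from a differential inclusion to a measurable control. It is applied with $\varphi(t,u)=f(t,x(t),u)$ and $v=\dot x$.

\begin{lemma}[Filippov]\label{lem:fil}
Let $I$ be a compact interval, $U\subset\R^m$ a nonempty compact set, and $\varphi\colon I\times U\to\R^n$ a continuous map. If $v\colon I\to\R^n$ is measurable and $v(t)\in\varphi(t,U)$ a.e., then there is a measurable $u\colon I\to U$ with $v(t)=\varphi(t,u(t))$ a.e.
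\end{lemma}

\begin{lemma}[Weierstrass]\label{lem:wei}
Let $V\in C^1(\R^p)$, let $Y\subset\R^p$ be compact, and let $\delta>0$. There is a polynomial $P$ with $|P-V|\leq\delta$ and $\|\nabla P-\nabla V\|\leq\delta$ on $Y$.
\end{lemma}
\begin{proof}
After multiplying $V$ by a smooth cutoff equal to $1$ near $Y$, we may assume that it has compact support. Its convolution with a sufficiently narrow Gaussian is then uniformly within $\delta/2$ of $V$, in value and in gradient. This convolution extends to an entire function on $\mathbb C^p$, so its Taylor polynomials converge to it uniformly on $Y$, together with their gradients.
\end{proof}

\end{document}
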